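# THE COMPLEXITY OF THE BUCKLING PROBLEM FOR A PLATE WITH UNILATERAL POINT SUPPORTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A homogeneous clamped square plate is uniformly compressed, and the sign of its deflection is restricted at $n$ points, some of which may be supported from both sides. Its critical load is given by the extreme eigenvalue of a variational inequality. We present an algorithm which needs no starting guess and computes this load to relative accuracy $\varepsilon$, together with an admissible deflection, in $\exp(O(\varepsilon^{-1/2}\log^2(1/\varepsilon)))N^{O(1)}$ bit operations, where $N$ is the input length. The exponent $1/2$ cannot be lowered if the Exponential Time Hypothesis holds. Moreover, for every fixed $\gamma>0$, approximating the load within a factor $1+n^{-\gamma}$ is NP-hard under Turing reductions. These results concern the continuous plate, and the only data are the positions and signs of the supports.

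Subject Classifications: AMS: 65N25, 65K15, 68Q17, 74G60, 74K20

## 1. Introduction

We consider a thin homogeneous plate which occupies $\Omega=(0,1)^2$, is clamped along its edge and is uniformly compressed in its plane. Supports are placed at two finite sets $C,D\subset\Omega$ of rational points, so that the admissible deflections form the cone

$$K=\{u\in H_0^2(\Omega):\ u\ge0\text{ on }C,\ u\le0\text{ on }D\}.\tag{1.1}$$

A point of $C\cap D$ is called a pin. We denote by $n$ the number of supports and by $N\ge2$ the binary length of their list. The critical load is

$$\Lambda=\min_{0\ne u\in K}\mathcal R(u),\qquad \mathcal R(u)=\|\Delta u\|^2/\|\nabla u\|^2.\tag{1.2}$$

Its reciprocal is the largest eigenvalue of the variational inequality

$$u\in K,\qquad\lambda(\Delta u,\Delta(v-u))\ge(\nabla u,\nabla(v-u)),\quad\forall v\in K.\tag{1.3}$$

The physically relevant buckled states bifurcate from this eigenvalue (cf. [6, 15]).

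For discretizations of such problems Mittelmann gave a gradient-projection method [18] and a Newton type method [17]. They converge to some critical point, and the second follows a branch efficiently once its starting point and active constraints are known. In section 6 of [17], where the example is a beam, he notes the lack of a reasonably efficient algorithm converging globally to the first eigenfunction. Later iterative and enumerative methods for cone-constrained eigenvalues may be found, for example, in [10, 20]. The approximation method of Vavasis [22] for indefinite quadratic programs is exponential in the number of negative eigenvalues, which here may grow with $n$.

For arbitrary matrices the problem contains the test for copositivity. This is co-NP-complete [19], even with two negative eigenvalues [2]; for sparse quadratic programs see [5]. These reductions choose the matrix entries freely. They do not apply to (1.2), where operator and domain are fixed, and we know of no earlier hardness result for this problem.

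We determine here how much work global convergence requires for (1.2). Among deterministic algorithms polynomial in $N$, the optimal dependence on the relative accuracy $\varepsilon$ is

$$\exp\big(\varepsilon^{-1/2+o(1)}\big).$$

The upper bound (Theorem 2.7) is unconditional. The lower bound (Theorem 4.1) excludes every exponent below $1/2$. It assumes the Exponential Time Hypothesis (ETH), according to which 3-SAT cannot be solved in subexponential time [9]. The same construction proves NP-hardness. The main difficulty is that the couplings between different parts of a plate cannot be prescribed freely, whereas the sharp exponent requires them to be nearly of order one and almost exact.

The remaining sections are

2. An algorithm for the critical load
3. Convergence proof
4. Lower bounds and a discrete model problem
5. Plates with weakly coupled cells
6. Proof of the lower bounds

We write $\|\cdot\|$ for the $L^2$-norm, $\|\cdot\|_2$ for the $H^2$-norm, $\|\cdot\|_{2,\omega}$ for the $H^2$-norm on a subset $\omega$, and $|x|$ for the $\ell^2$-norm of a vector. The signs $\lesssim,\gtrsim,\asymp$ denote estimates up to constant factors. In sections 2–4 these constants are absolute.

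## 2. An Algorithm for the Critical Load

Let $\nu$ be the largest power of 2 for which each of the $\nu^2$ closed subsquares of side $1/\nu$ meets both $C$ and $D$. If there is none, let $\nu=1$. Then $\nu^2=O(N)$. In this section and the next we magnify $\Omega$ to $(0,\nu)^2$, which divides $\mathcal R$ by $\nu^2$, and we extend functions by zero. A unit square means a closed square of side 1 with integer vertices. By the intermediate value theorem every $u\in K$ has the property

$$u\text{ has a zero in every unit square of the plane.}\tag{2.1}$$

Zeros in three corner squares of a $4\times4$ block span a triangle of area at least $3/2$. Poincaré's inequality on such blocks therefore gives, for all $u\in H^2(\mathbb R^2)$ satisfying (2.1),

$$\|u\|_2\lesssim\|\nabla^2u\|=\|\Delta u\|.\tag{2.2}$$

By the choice of $\nu$, some square of side $1/2$ in $\Omega$ misses $C$ or $D$, and hence carries an admissible bump function. Thus $1/c_1\le\Lambda\le c_1$ with an absolute integer $c_1$.

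For a trial load $P$ put

$$q(u,v)=\int(\nabla^2u:\nabla^2v-P\,\nabla u\cdot\nabla v),\qquad q(u)=q(u,u).$$

Let $\Pi$ be the $L^2$-projection onto the step functions on a square mesh of width $h$, and let $\beta=2c_1^2+1$. We have $P\|\nabla u\|^2\le\frac12\|\Delta u\|^2+\frac12P^2\|u\|^2$ and $\|u-\Pi u\|\le h\|\nabla u\|$. Hence we may fix an absolute integer $1/h$ such that, for $0<P\le2c_1$,

$$b(u):=q(u)+\beta\|\Pi u\|^2\gtrsim\|u\|_2^2.\tag{2.3}$$

For a square $B\subset\Omega$ with integer vertices let $K_B=K\cap H_0^2(B)$. For a step function $t$ on $B$ define

$$\Phi(t)=\min_{u\in K_B}J(u,t),\qquad J(u,t)=q(u)+\beta\|\Pi u-t\|^2.\tag{2.4}$$

By (2.3) this is a strongly convex problem. Its solution is denoted by $u(t)$, and the contribution of a unit square $Q$ to $J$ by $J_Q$.

**(2.5) The algorithm for the critical load**

Let $1/\varepsilon\ge2$ be an integer and $c_2$ a sufficiently large absolute integer. Set

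$$L=\min\{\nu,\lceil c_2\varepsilon^{-1/2}\rceil\},\qquad r=\lceil c_2\log(1/\varepsilon)\rceil,\qquad\delta=\varepsilon^2/c_2^3.$$

Execute steps 1–3 for every $B$ of side $L$ and every multiple $P\in(0,2c_1]$ of $\varepsilon/(8c_1)$. Here $T$ is the set of step functions on $B$ with values in $[-1,1]\cap\delta\mathbb Z$. The function $t^Q$ equals $t$ on the $(2r+1)\times(2r+1)$ block centred at $Q$ and is zero elsewhere.

1. For each unit square $Q$ of $B$ and each of the distinct functions $t^Q$, $t\in T$, compute $\tilde u(t^Q)\in K_B$ with $\|\tilde u(t^Q)-u(t^Q)\|_2\le\delta$.

2. Minimize $\sum_QJ_Q(\tilde u(t^Q),t)$ over $t\in T$ by dynamic programming. That is, sweep through the rows of $B$, keeping the best partial sum for each choice of $t$ on the latest $2r+1$ rows.

3. For the minimizing $t$ compute a candidate $\tilde u(t)\in K_B$ with $\|\tilde u(t)-u(t)\|_2\le\delta$.

Return the nonzero candidate with the smallest value of $\mathcal R$.

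**Remark 2.6** The passage to subsquares is a smooth version of the shifting technique of Baker [1], based on the IMS localization formula (cf. [21]). Searching a grid in the nonconvex directions goes back to [22]. An exhaustive search of $T$ would be exponential in $L^2$. Step 2 reduces this to $L$, up to logarithms, because $u(t)$ depends almost locally on $t$, whichever constraints are active.

**Theorem 2.7.** *For all finite sets $C,D\subset\Omega$ of rational points, algorithm (2.5) returns a piecewise bicubic function $0\ne u\in K$ with $\Lambda\le\mathcal R(u)\le(1+\varepsilon)\Lambda$. It can be executed in*

$$\exp\big(O(\varepsilon^{-1/2}\log^2(1/\varepsilon))\big)\,N^{O(1)}$$

*bit operations.*

**Remark 2.8** The analogue of the nonlinear beam functional in [17] is $f(u)=\int((1+|\nabla u|^2)^{1/2}-1)$. We have

$$0\le\tfrac12\|\nabla u\|^2-f(u)\le\tfrac18\int|\nabla u|^4\lesssim\|\nabla u\|^2\|\Delta u\|^2.$$

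For small $\rho$, the output normalized by $\|\Delta u\|=\rho$ therefore maximizes $f$ globally on this level surface in $K$, up to a factor $1+O(\varepsilon+\rho^2)$. No claim is made that the constants in Theorem 2.7 are of practical size.

## 3. Convergence Proof

We need three lemmas.

**Lemma 3.1.** *Let $0\ne u\in H^2(\mathbb R^2)$ satisfy (2.1), and let $\ell\ge1$. There is a smooth $\chi\ge0$, supported in an axis-parallel square of side $\ell$, with $\chi u\ne0$ and $\mathcal R(\chi u)\le(1+O(\ell^{-2}))\mathcal R(u)$.*

Proof: Fix $0\le\chi_*\in C_c^\infty((0,1)^2)$ with $\int\chi_*^2=1$, and put $\chi_y(x)=\ell^{-1}\chi_*((x-y)/\ell)$. Then $\int\chi_y^2\,dy=1$ and $\int\chi_y\nabla\chi_y\,dy=0$. On expanding the squares, the terms of order $1/\ell$ drop out:

$$\int\|\Delta(\chi_yu)\|^2dy\le\|\Delta u\|^2+O(\ell^{-2})\|u\|_2^2,\qquad\int\|\nabla(\chi_yu)\|^2dy\ge\|\nabla u\|^2.$$

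By (2.2), some $\chi_y$ has the required property. ∎

**Lemma 3.2.** *There is an absolute $\gamma_0>0$ such that, for step functions $t$ with values in $[-1,1]$,*

$$\|u(t)\|_{2,Q}\lesssim1,\qquad\|u(t)-u(t^Q)\|_{2,Q}\lesssim e^{-\gamma_0r}.$$

Proof: We use an exponential weight as in [4]. Let $x_Q$ be the centre of $Q$ and $w(x)=\exp(-2\gamma_0(1+|x-x_Q|^2)^{1/2})$. The function $u=u(t)$ satisfies

$$b(u,v-u)\ge\beta(t,v-u),\quad\forall v\in K_B,$$

and similarly for $u'=u(t')$. Put $z=u-u'$. Both $u-w^2z$ and $u'+w^2z$ are pointwise convex combinations of $u$ and $u'$, so they lie in $K_B$. Inserting them and adding gives

$$b(z,w^2z)\le\beta(t-t',w^2z).$$

We have $|\nabla w|+|\nabla^2w|\lesssim\gamma_0w$, and $w$ is constant on each mesh cell up to a factor $1+O(\gamma_0)$. Hence $b(z,w^2z)=b(wz)+O(\gamma_0)\|wz\|_2^2$. For small $\gamma_0$, (2.3) yields $\|wz\|_2\lesssim\|w(t-t')\|$. Now take $t'=0$, for which $u'=0$, and $t'=t^Q$. ∎

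**Lemma 3.3.** *For $t\in T$, a piecewise bicubic $\tilde u\in K_B$ with $\|\tilde u-u(t)\|_2\le\delta$ can be computed in time polynomial in $N$, $L$ and $1/\delta$.*

Proof: Let $Z$ be the set of supports interior to $B$. Let $\sigma\ge2^{-O(N)}$ be the minimum of 1, their mutual distances and their distances from $\partial B$. For $u=u(t)$ we have

$$\Delta^2u=F+\sum_{p\in Z}\mu_p\delta_p,\qquad\|u\|_2+\|F\|\lesssim L,$$

and testing with bump functions gives $|\mu_p|\lesssim L/\sigma$. On a convex polygon, $\Delta^2$ is an isomorphism from $H^3\cap H^2_0$ onto $H^{-1}$ ([8], chapter 7). Since $\delta_p\in H^{-7/4}$, interpolation gives $\|u\|_{H^{9/4}(B)}\le2^{O(N)}L^{O(1)}$. We also apply this regularity result to cutoffs of $u$ at scale $\rho\le1$, subtracting an affine function in the interior and using Poincaré's inequality at the boundary. Summation gives

$$\|\nabla^3u\|_{L^2(B\cap\{\operatorname{dist}(\cdot,Z)>\rho\})}\lesssim L/\rho.\tag{3.4}$$

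Let $V_j\subset H_0^2(B)$ be the nested spaces of Hermite bicubics of meshwidth $2^{-j}$. We use the standard local quasi-interpolants $I_j$ onto $V_j$ (cf. [7]). For $l\le2\le s\le3$, the $l$-th derivatives of $u-I_ju$ on an element are bounded in $L^2$ by $O(2^{-j(s-l)})$ times the $H^s$-seminorm of $u$ on the neighbouring elements.

Given $\eta\in(0,1)$, choose $j_*=O(N+\log(L/\eta))$ with $2^{-j_*}\le\sigma/10$ and $\|u-I_{j_*}u\|_2\le\sigma\eta/N$. Let $\alpha=\lceil100j_*L/\eta\rceil$. In

$$I_{j_*}u=I_0u+\sum_{j=1}^{j_*}(I_ju-I_{j-1}u)$$

expand the $j$-th term in the nodal basis of $V_j$. If $2^j>\alpha$, discard the basis functions whose node is farther than $\alpha2^{-j}$ from $Z$. This does not change the values on $Z$. By (3.4) it causes an $H^2$-error $O(L/\alpha)$ per level, hence $O(\eta)$ in all.

The values on $Z$ differ from those of $u$ by $O(\sigma\eta/N)$. We correct them separately with retained basis functions of meshwidth about $\sigma/10$. These have value at least $1/4$ at the point concerned and norm $O(1/\sigma)$. Thus the span $V$ of the retained functions contains some $v\in K_B$ with $\|v-u\|_2\lesssim\eta$.

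The space $V$ is known in advance and has $O((L^2+Nj_*)\alpha^2)$ generators. Minimizing $J(\cdot,t)$ over $V\cap K_B$ is a rational convex quadratic program, which can be solved exactly in polynomial time [12]. Its solution satisfies

$$\|\tilde u-u\|_2^2\lesssim J(\tilde u,t)-J(u,t)\le J(v,t)-J(u,t)\lesssim L\eta.$$

Take for $\eta$ a small multiple of $\delta^2/L$. ∎

Proof of Theorem 2.7: Multiplication by $\chi\ge0$ preserves $K$. By Lemma 3.1, one of the squares $B$ therefore has $\Lambda_B:=\min_{K_B\setminus\{0\}}\mathcal R\le(1+\varepsilon/4)\Lambda$. One of the trial loads satisfies

$$(1+\varepsilon/4)\Lambda_B\le P\le(1+\varepsilon/2)\Lambda_B\le(1+\varepsilon)\Lambda.$$

Let $u^*$ attain $\Lambda_B$. Then $q(u^*)\le-\frac\varepsilon4\|\Delta u^*\|^2$, so $t^*=\Pi u^*\ne0$ by (2.3). Normalize by $\max|t^*|=1$. Then $\|u^*\|\ge h$, and (2.2) gives $\Phi(t^*)\le q(u^*)\le-c\varepsilon$ with $c>0$ independent of $c_2$.

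By Lemma 3.2, rounding $t^*$ to $T$ increases $\Phi$ by $O(L^2\delta)$. By the same lemma, the sum in step 2 differs from $\Phi(t)$ by $O(L^2(\delta+e^{-\gamma_0r}))$. For large $c_2$ both errors are $O(\varepsilon/c_2)$. Hence the candidate of step 3 satisfies

$$q(\tilde u(t))\le J(\tilde u(t),t)\le-c\varepsilon+O(\varepsilon/c_2)<0.$$

It is therefore nonzero, and $\mathcal R(\tilde u(t))<P\le(1+\varepsilon)\Lambda$.

There are $O(N/\varepsilon)$ pairs $(B,P)$. For each of them, step 1 applies Lemma 3.3 at most $L^2\delta^{-O(r^2)}$ times, and step 2 has $\delta^{-O(rL)}$ states and transitions. Both numbers are $\exp(O(\varepsilon^{-1/2}\log^2(1/\varepsilon)))$. ∎

## 4. Lower Bounds and a Discrete Model Problem

By an $\varepsilon$-approximation we mean a number in $[\Lambda,(1+\varepsilon)\Lambda]$.

**Theorem 4.1.** *Consider problem (1.1), (1.2), where $C$ and $D$ may intersect.*

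*(a) For every fixed $\gamma>0$, computing an $n^{-\gamma}$-approximation is NP-hard under polynomial-time Turing reductions. This holds even for supports on a uniform grid with $n^{O(1)}$ nodes.*

*(b) If ETH holds and $\gamma<1/2$, no deterministic algorithm computes an $\varepsilon$-approximation for all $C,D,\varepsilon$ in time $\exp(O(\varepsilon^{-\gamma}))N^{O(1)}$.*

The proof occupies the rest of the paper. We first construct a single periodic matrix for which the choice of sign conditions alone encodes satisfiability. Tiling problems were used for lower bounds on approximation schemes by Marx [13].

**Lemma 4.2.** *There are a $\mathbb Z^2$-periodic plane graph $G$ of maximal degree 3, finite per period, and a periodic symmetric matrix $A$, whose nonzero off-diagonal entries correspond exactly to the edges of $G$, with the following property.*

*Let a formula in conjunctive normal form have fewer than $k$ variables and at most $k$ clauses, $k\ge2$. In polynomial time one can assign conditions $y_v\ge0$ or $y_v=0$, periodically under $k\mathbb Z^2$, to some leaves of $G$, such that on the resulting cone $Y\subset\ell^2(G)$*

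*(a) $\inf_{y\ne0}y^TAy/|y|^2=0$ if the formula is satisfiable;*

*(b) $y^TAy\gtrsim|y|^2/(k^2\log k)$ if it is not.*

Proof: A tile is a triple $\sigma=(b,s,s')\in\{0,1\}^3$, with colour $b$ at the top and bottom, $s$ on the left and $s'$ on the right. Repeat clauses until there are $k$, numbered from 0. At the site $(i,j)$, $0\le i,j<k$, we allow the following tiles.

- For $i=0$ we require $s=1$ and $s'=0$.
- For $i>0$ we require that $s'=1$ exactly if $s=1$ or the value $b$ of variable $i$ satisfies clause $j$.

These lists are extended periodically. A satisfying assignment gives a tiling of $\mathbb Z^2$ with matching colours. Conversely, such a tiling of $\{0,\dots,k\}^2$ gives a satisfying assignment.

Introduce weights $x_{z\sigma}\ge0$, $z\in\mathbb Z^2$, with $x_{z\sigma}=0$ if $\sigma$ is not allowed at $z$. For adjacent sites $z,z'$ and each colour, let $l(x)$ be the weight of the tiles at $z$ showing this colour towards $z'$, minus the weight of those at $z'$ showing it towards $z$. Put

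$$\mathcal E(x)=\sum_ll(x)^2+\sum_z\sum_{\sigma\ne\sigma'}\min\{x_{z\sigma},x_{z\sigma'}\}^2.$$

We claim that for an unsatisfiable formula

$$\mathcal E(x)\gtrsim|x|^2/(k^2\log k).\tag{4.3}$$

Let $\mathcal E_0$ be the part of $\mathcal E$ belonging to $\{0,\dots,k\}^2$. Let $t_z=\sum_\sigma x_{z\sigma}$, and let $t$ be the maximum of $t_z$ on this block. For adjacent sites, $t_z-t_{z'}$ is a sum of two forms $l$. The discrete Sobolev inequality on a square grid, obtained by expansion in discrete cosines, gives $|t_z-t_{z'}|^2\lesssim\mathcal E_0\log k$ for any two sites of the block.

Suppose that $\mathcal E_0<ct^2/\log k$ with a small $c$. Then all $t_z\ge t/2$. The heaviest tile at each site has weight at least $t/16$, and all others have weight at most $\mathcal E_0^{1/2}$. A mismatch between adjacent heaviest tiles would give $\mathcal E_0^{1/2}\ge t/16-4\mathcal E_0^{1/2}$, which is false. These tiles are allowed, so they yield a satisfying assignment, a contradiction. Summing over the translates of the block proves (4.3).

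Next we build a periodic circuit of bounded depth, independent of the formula. Its inputs are the $x_{z\sigma}$, each with one outgoing wire. Its gates copy a value onto two wires, or add or subtract two values. It delivers every $l(x)$ to an output, and every pair $x_{z\sigma},x_{z\sigma'}$, $\sigma\ne\sigma'$, to a product terminal. Draw it periodically, with finitely many crossings per period. Replace each crossing of values $X,X'$ by the planar circuit which forms $S=X+X'$ and then $S-X'$ and $S-X$ (cf. [14]).

We now define $G$ and the form $y^TAy$. An input, a copy gate or an output receives one variable. An arithmetic gate receives three variables and contributes $(S-X\mp X')^2$, which gives a triangle. A wire contributes the squared difference of its end variables, and an output contributes its own square. A product terminal receives variables $X,X'$ for its two wires and six further variables, and contributes

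$$\begin{aligned}&2\xi\xi'+(X-\xi)^2+(X'-\xi')^2+(\alpha+\xi-\xi')^2+(\alpha'+\alpha+\xi')^2\\&\qquad+(\beta+\xi+X-\alpha)^2+(\beta'+\xi'+X'-\alpha')^2.\end{aligned}\tag{4.4}$$

After expansion, the mixed terms of (4.4) form the triangles $X\alpha\beta$, $X'\alpha'\beta'$ and the edges $\alpha\alpha'$, $\xi\beta$, $\xi'\beta'$. Thus $G$ is plane, has maximal degree 3, and all inputs and all $\xi,\xi'$ are leaves. The cone $Y$ is defined by the conditions on $x$ and by $\xi,\xi'\ge0$.

Call the squared linear forms, other than the outputs, residuals, and let $\varrho$ be their vector. For any $x$ all residuals can be made zero. A value leaving a crossing differs from the entering value by a combination of residuals. Hence each variable equals its value for zero residuals plus a bounded combination of nearby residuals. On $Y$ we have $\min\{\xi,\xi'\}^2\le\xi\xi'$, and therefore

$$\mathcal E(x)+|\varrho|^2\lesssim y^TAy,\qquad|y|^2\lesssim|x|^2+|\varrho|^2.$$

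With (4.3) this proves (b).

For (a), let $x$ be the indicator of a tiling and $y$ its bounded extension with zero residuals. All outputs and all products $\xi\xi'$ vanish. Multiply $y$ by a smooth nonnegative cutoff of scale $L$. The result lies in $Y$, the products still vanish, and each of the $O(L^2)$ nonzero squares is $O(L^{-2})$. Since $|y|^2\gtrsim L^2$, the quotient tends to zero as $L\to\infty$. ∎

## 5. Plates with Weakly Coupled Cells

We now realize matrices approximately by an infinite plate with pins. Weakly coupled domains, with a topological argument to remove the remaining error, were used by Colin de Verdière [3] to prescribe eigenvalues of the Laplacian. Here the estimates must hold uniformly for infinitely many cells.

Tile the plane with regular hexagons $\omega_i=i+\omega$ of diameter $1/2$, where $i$ runs through a triangular lattice $\mathbb T$. Let $d(i,j)$ be the graph distance in $\mathbb T$, and $\omega_i^*$ the region formed by $\omega_i$ and its six neighbours. Let $\Lambda_0$ be the minimum of $\mathcal R$ on $H^2_0(\omega)$.

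**Lemma 5.1.** *The eigenvalue $\Lambda_0$ is simple. Its eigenfunction $\varphi$ is invariant under the symmetries of $\omega$, and $\Delta\varphi$ does not vanish identically on any side.*

Proof: The first two buckling loads of a clamped disc of radius $\rho$ are $j_{1,1}^2/\rho^2$ and $j_{2,1}^2/\rho^2$, with the Bessel zeros $j_{1,1}=3.83\ldots$ and $j_{2,1}=5.13\ldots$. The first is simple and has a radial eigenfunction. Let $\rho$ be the circumradius of $\omega$. Comparison with the inscribed disc gives

$$\Lambda_0\le\tfrac43j_{1,1}^2/\rho^2<j_{2,1}^2/\rho^2.$$

So no first eigenfunction of $\omega$ is orthogonal, for $(\nabla\cdot,\nabla\cdot)$, to the radial eigenfunction of the circumscribed disc. This implies simplicity and invariance.

By the regularity result used in Lemma 3.3, $\Delta\varphi+\Lambda_0\varphi$ is a harmonic function in $H^1(\omega)$. If $\Delta\varphi$ vanished on one side, it would vanish on all, and this function would be zero. The extension of $\varphi$ by zero would then be a compactly supported solution of the Helmholtz equation, which is impossible. ∎

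Choose $p\in\omega$ and normalize so that $\varphi(p)=1$. Let $p_i$ and $\varphi_i$ be the translates of $p$ and $\varphi$, the latter extended by zero. The function $\varphi$ is smooth up to the open sides. On each side $e$ of the tiling we may therefore choose, translation invariantly, an interior point $z_e$ at which $\Delta\varphi_i$ has the same value $M\ne0$ for both adjacent cells. By symmetry $M$ can be taken independent of $e$.

For $w$ in $\mathcal D=C_c^\infty(\mathbb R^2\setminus\{(t,0):|t|\ge1\})$ let

$$l(w)=\int_{-1}^1\partial_2w(t,0)\,dt,\qquad c_*=\sup_{w\ne0}l(w)^2/\|\nabla^2w\|^2.$$

By the trace and Poincaré inequalities, $0<c_*<\infty$.

Let $\kappa,\bar s>0$ be given, let $a>0$ be small, and assign a number $s_e\in[0,\bar s]$ to each side. Remove from $e$ the open gap $\gamma_e$ with centre $z_e$ and half-length

$$a_e=a\,\big(s_e/(M^2c_*)\big)^{1/2}.$$

The two remaining segments of $e$ are called walls. Divide each wall into $\mu$ equal parts. On each part, as hypotenuse, erect a right isosceles triangle, on a side chosen translation invariantly. Place pins at all vertices of these triangles.

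Let $V$ consist of the functions in $H^2(\mathbb R^2)$ vanishing at the pins, and $V_0$ of those which also vanish at all $p_i$. From now on $q$ is taken at the load

$$P=\Lambda_0-\kappa a^2/\|\nabla\varphi\|^2.$$

Define a matrix $W(s)$ on $\mathbb T$ by

$$W_{ii}=\kappa-\sum_{e\subset\partial\omega_i}s_e,\qquad W_{ij}=s_e\ \text{ if }\omega_i,\omega_j\text{ share the side }e,$$

all other entries being zero.

**Lemma 5.2.** *Given $\kappa,\bar s>0$ and $\eta,\vartheta\in(0,1)$, there are $a$ and $\mu$ such that the following holds uniformly in $s$. We have $q(u)\gtrsim\|u\|_2^2$ on $V_0$, and the symmetric matrix $S$ defined on $\ell^2(\mathbb T)$ by*

$$x^TSx=\min\{q(u):\ u\in V,\ u(p_i)=x_i\text{ for all }i\}$$

*satisfies*

$$|a^{-2}S_{ij}-W_{ij}(s)|\le\eta\,\vartheta^{d(i,j)}.\tag{5.3}$$

Proof: Constants in this proof do not depend on $a,\mu,s$. We also admit $\mu=\infty$, for which $V$ is the closure of $C_c^\infty(\mathbb R^2\setminus F)$, $F$ being the union of the walls. This space contains every $u\in H^2$ for which the traces of $u$ and $\nabla u$ vanish on $F$. Indeed, Poincaré's inequality gives

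$$\int_{\operatorname{dist}(\cdot,F)<\rho}(\rho^{-4}u^2+\rho^{-2}|\nabla u|^2)\lesssim\int_{\operatorname{dist}(\cdot,F)<3\rho}|\nabla^2u|^2\to0\qquad(\rho\to0),$$

so $u$ may be cut off near $F$.

*1. Coercivity.* Let $T_i(u)=\int_{\partial\omega_i}(u^2+|\nabla u|^2)$. For $u\in V$,

$$T_i(u)\lesssim(a^{1/2}+\mu^{-1})\|u\|^2_{2,\omega_i^*}.\tag{5.4}$$

The term $a^{1/2}$ comes from the gaps, by Hölder's inequality and the $L^4$ trace estimate. The term $\mu^{-1}$ comes from the walls, by scaling on each pinned triangle. Further, there are $c,c'>0$ such that all $u\in H^2(\omega_i)$ with $u(p_i)=0$ satisfy

$$\int_{\omega_i}(|\nabla^2u|^2-\Lambda_0|\nabla u|^2)+c'T_i(u)\ge c\|u\|^2_{2,\omega_i}.$$

Otherwise there would be a sequence of norm 1 with $T_i\to0$ and integral at most $o(1)$. A weak limit lies in $H_0^2(\omega_i)$, is a multiple of $\varphi_i$, and vanishes at $p_i$. So the subsequence tends to zero in $H^1$, and the integral tends to 1, a contradiction. Summing over $i$ and using (5.4) proves coercivity for small $a$ and $1/\mu$.

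Consequently the minimizer in the definition of $S$ is a bounded linear function of $x$. Let $U_i$ be the minimizer for the $i$-th unit vector. Then $\|U_i\|_2\lesssim1$ and $q(U_i,V_0)=0$, and

$$S_{ij}=q(U_i,\psi_j)\quad\text{for any }\psi_j\in V\text{ with }\psi_j(p_l)=\delta_{jl}.\tag{5.5}$$

*2. Decay.* Let $\theta=(\vartheta/2)^2$. We claim that for small $a$ and $1/\mu$, every $u\in V$ with $q(u,V_0)=0$ and $u(p_l)=0$ for $d(j,l)\le1$ satisfies

$$\|u\|_{2,\omega_j}\le\theta\max_{d(j,l)\le2}\|u\|_{2,\omega_l}.\tag{5.6}$$

Take a sequence of such functions with $j=0$, $a\to0$, $\mu\to\infty$, and the maximum equal to 1. By (5.4), any weak limit belongs to $H_0^2(\omega_l)$ on each of the seven cells of $\omega_0^*$. It vanishes at $p_l$. At the load $\Lambda_0$ it is $q$-orthogonal to all functions in $C_c^\infty(\omega_l)$ vanishing at $p_l$, and hence to itself. By Lemma 5.1 it is zero. Thus $u\to0$ in $H^1(\omega_0^*)$. Let $\chi$ be a cutoff supported in $\omega_0^*$ and equal to 1 on $\omega_0$. From $q(u,\chi^2u)=0$ we get $\int\chi^2|\nabla^2u|^2\to0$, which proves the claim.

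Put $m_r=\sup_{d(i,j)\ge r}\|U_i\|_{2,\omega_j}$. Then (5.6) gives $m_{r+2}\le\theta m_r$, and so

$$m_r\lesssim(\vartheta/2)^rm_1,\qquad r\ge1.\tag{5.7}$$

*3. The case $\mu=\infty$.* Now $\varphi_j\in V$. For $v\in V$, scaling on half-discs of radius $2a_e$ about $z_e$ gives

$$\int_{\gamma_e}|\nabla v|\lesssim a\|v\|_{2,\omega_j},\qquad\int_{\gamma_e}|v|\lesssim a^2\|v\|_{2,\omega_j}.$$

Green's formula, with outer normal $\mathbf n$, therefore yields

$$\begin{aligned}q(\varphi_j,v)&=(\Lambda_0-P)(\nabla\varphi_j,\nabla v)+\sum_{e\subset\partial\omega_j}\int_{\gamma_e}(\Delta\varphi_j\,\partial_{\mathbf n}v-v\,\partial_{\mathbf n}\Delta\varphi_j)\\&=M\sum_{e\subset\partial\omega_j}\int_{\gamma_e}\partial_{\mathbf n}v+O(a^2)\|v\|_{2,\omega_j}=O(a)\|v\|_{2,\omega_j}.\end{aligned}\tag{5.8}$$

By coercivity, $\|U_i-\varphi_i\|_2\lesssim a$, and so $m_1\lesssim a$. From (5.5) with $\psi_j=\varphi_j$, (5.7) and (5.8) we obtain

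$$|S_{ij}|\lesssim a^2(\vartheta/2)^{d(i,j)},\qquad i\ne j.\tag{5.9}$$

We next show that $a^{-2}S_{ij}-W_{ij}(s)\to0$ uniformly as $a\to0$. Given $\zeta>0$, approximate the Riesz representative of $l$ by $\Psi\in\mathcal D$ such that

$$|(\nabla^2\Psi,\nabla^2w)-l(w)|\le\zeta\|\nabla^2w\|\quad\forall w\in\mathcal D,\qquad|l(\Psi)-c_*|\le\zeta.$$

For each side $e$ of $\omega_i$ with $a_e>0$, take coordinates centred at $z_e$ with second axis $\mathbf n$, and put $\Psi_e(x)=a_e^2\Psi(x/a_e)$. For small $a$ this lies in $V_0$. Apply the last inequality to $w(y)=a_e^{-1}(\chi v)(a_ey)$, where $\chi$ is a fixed cutoff near $z_e$ and $v\in C_c^\infty(\mathbb R^2\setminus F)$. Since $\|\nabla\Psi_e\|=a_e^2\|\nabla\Psi\|$, we obtain

$$q(\Psi_e,v)=\int_{\gamma_e}\partial_{\mathbf n}v+O(\zeta a+c_\zeta a^2)\|v\|_2,\qquad\int_{\gamma_e}\partial_{\mathbf n}\Psi_e=a_e^2\,l(\Psi),$$

with $c_\zeta$ depending on $\zeta$. By density the first relation holds on $V$. Together with (5.8) and coercivity it shows that

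$$\Big\|U_i-\varphi_i+M\sum_e\Psi_e\Big\|_2\lesssim\zeta a+c_\zeta a^2.$$

We insert this into $S_{ij}=q(\varphi_j,U_i)$ and use (5.8) and $q(\varphi_j,\varphi_i)=\kappa a^2\delta_{ij}$. Up to an error $O(\zeta a^2+c_\zeta a^3)$, each side $e$ contributes $-M^2c_*a_e^2=-a^2s_e$ to $S_{ii}$. It contributes $+a^2s_e$ to the entry for the cell across $e$, whose outer normal is opposite. Letting $a\to0$ and then $\zeta\to0$ proves the convergence.

We use (5.9) for large $d(i,j)$ and this convergence for the remaining distances. In this way we fix $a$ such that (5.3) holds for $\mu=\infty$ with $\eta/2$ in place of $\eta$.

*4. Finite $\mu$.* In (5.5) take for $\psi_j$ a fixed bump near $p_j$. Then (5.7) gives $|S_{ij}|\lesssim(\vartheta/2)^{d(i,j)}$. Since $a$ is now fixed, this proves (5.3) beyond some distance independent of $\mu$ and $s$.

For the other entries we use translation invariance and the sequential compactness of the set of all $s$ under componentwise convergence. It suffices to show that, if $\mu_n\to\infty$ and $s^n\to s$ componentwise, then $S_{0j}$ converges to its value for $(\infty,s)$.

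Let $U$ be a weak limit of the corresponding functions $U_0$. By the wall estimate in (5.4), the traces of $U$ and $\nabla U$ vanish on the limiting walls $F$. Moreover $U(p_j)=\delta_{0j}$. A function $v\in C_c^\infty(\mathbb R^2\setminus F)$ vanishing at all $p_j$ is an admissible test function for large $n$, so $q(U,v)=0$. Such functions are dense in the limiting space $V_0$. Hence $U$ is the minimizer for $(\infty,s)$, and (5.5) gives the convergence. ∎

**Remark 5.10** Suppose that the points $z$ of a uniformly separated set are moved to points $z'$ with $|z-z'|\le\rho$, $\rho$ small. Let $\psi$ be a fixed bump of sufficiently small support with $\psi(0)=1$. The function

$$u+\sum_z(u(z)-u(z'))\,\psi(\cdot-z')$$

takes the value $u(z)$ at $z'$. By the local embedding $H^2\subset C^{1/2}$, its $H^2$-distance from $u$ is $O(\rho^{1/2})\|u\|_2$. In particular, for fixed $a$ and $\mu$, the entries of $S$ depend continuously on $s$ in the supremum norm, as long as each $s_e$ either stays zero or stays at least 1.

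## 6. Proof of the Lower Bounds

The error $\eta$ in (5.3) is a constant, while the gap in Lemma 4.2 tends to zero. We therefore remove the unwanted couplings by a change of variables which preserves the sign conditions.

Let $\Gamma$ be a periodic graph of maximal degree 3 without triangles, in which any two vertices of degree 3 have distance at least $m\ge3$. Let $\varrho(i,j)$ be the minimum of $m$ and the distance in $\Gamma$. For a matrix $X$, let $|X|$ be the supremum of its absolute row and column sums, which bounds its $\ell^2$ operator norm. The layer $X^{(r)}$ is the part of $X$ with $\varrho(i,j)=r$. For $R\ge2$ put

$$\|X\|_R=\sum_{r=0}^mR^r|X^{(r)}|.$$

The triangle inequality for $\varrho$ gives $\|XX'\|_R\le2\|X\|_R\|X'\|_R$.

**Lemma 6.1.** *Let $W$ have entries 1 on the edges of $\Gamma$, diagonal entries bounded in modulus by $\bar b$, and zeros elsewhere. For $R\ge R_0(\bar b)$ there is $\eta_0(R,\bar b)>0$, independent of $\Gamma$ and $m$, with the following property. For every symmetric $E$ with $\|E\|_R\le\eta_0$ there is $X$, with $|X|\le1/2$ and zero rows at all leaves, such that*

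$$(I-X)^T(W+E)(I-X)=W'+Z,\qquad|Z|\le R^{-m}.$$

*Here $W'$ is symmetric, is supported on the diagonal and the edges, and satisfies $|W'_{ij}-W_{ij}|\le1/10$. It depends continuously on $W$ and $E$, and is periodic if they are.*

Proof: Let $i,j$ have distance $r$, $2\le r<m$, and choose a shortest path between them, periodically. Suppose that a vertex $v$ of this path next to one end, say next to $j$, has degree 2. Then put $X^{ij}=e_ve_i^T$, where the $e_i$ are unit vectors. Otherwise $r=2$, since vertices of degree 3 are far apart, and the middle vertex $v$ has a third neighbour $l$. In this case put

$$X^{ij}=\tfrac12e_v(e_i+e_j-e_l)^T.$$

In both cases $v$ is not a leaf and $X^{ij}$ lies in layer $r-1$. Multiplying out shows that

$$e_ie_j^T+e_je_i^T-WX^{ij}-(X^{ij})^TW$$

lies in the layers $r-1$ and $r-2$.

For a symmetric $E$ in layer $r$, let $X=\sum E_{ij}X^{ij}$, summed over unordered pairs. Each entry of $X$ receives at most three contributions, and each vertex has at most four vertices at a given distance below $m$. Hence $|X|$ and $|E-WX-X^TW|$ are at most $c(\bar b)|E|$. Both matrices lie in lower layers than $E$. For large $R$ they therefore have $\|\cdot\|_R$-norm at most $\frac12\|E\|_R$.

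For general $E$ we apply this to the layers $2,\dots,m-1$ and repeat with the remainders. After finitely many steps we obtain a linear map $\mathcal L$, depending continuously on $W$, with $\|\mathcal LE\|_R\le\|E\|_R$. The matrix $E-W\mathcal LE-(\mathcal LE)^TW$ lies in the layers $0,1,m$ and has norm at most $2\|E\|_R$.

Finally,

$$(I-X)^T(W+E)(I-X)=W+\hat E(X)-WX-X^TW,$$

where $\hat E(X)=E-EX-X^TE+X^T(W+E)X$. We have $\|W\|_R\le\bar b+3R$. For small $\eta_0$, the map $X\mapsto\mathcal L\hat E(X)$ is thus a contraction of the ball $\|X\|_R\le2\eta_0$, on which $\|\hat E(X)\|_R\le2\eta_0$. At its fixed point, the right-hand side differs from $W$ by a matrix in the layers $0,1,m$ of norm at most $4\eta_0\le1/10$. Take its layer $m$ as $Z$. ∎

From now on $\delta\in(0,1/2)$ is fixed, constants may depend on $\delta$, and $k$ is large.

**Lemma 6.2.** *There is a load $P>0$, depending only on $\delta$, such that each formula as in Lemma 4.2 yields uniformly separated sets $C,D\subset\mathbb R^2$, doubly periodic with periods $O(k\log k)$, whose cone $K_\infty\subset H^2(\mathbb R^2)$ has the following properties. All its elements satisfy (2.1), and*

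*(a) if the formula is satisfiable, some $0\ne u\in K_\infty$ has $\mathcal R(u)\le P+O(k^{-4})$;*

*(b) if it is not, $q(u)\ge2k^{-2-2\delta}\|u\|_2^2$ on $K_\infty$.*

Proof: *1. The layout.* The graph $G$ is plane, periodic and of maximal degree 3. After a linear change of coordinates and sufficient enlargement, it can therefore be drawn periodically in $\mathbb T$, its edges $f$ becoming internally disjoint lattice paths of lengths $\ell_f\le\ell$. Fix such a drawing and put

$$m=\Big\lceil\frac{\delta\log k}{\ell\log5}\Big\rceil,\quad\tau=5^{-\ell m}\asymp k^{-\delta},\quad\bar b=2\cdot6^\ell+1,\quad R=\max\{R_0(\bar b),5^{4\ell/\delta}\}.$$

Then $R^{-m}\le k^{-4}$. Magnify the drawing by $m$. Where necessary, replace one step in the middle of a straight piece of a path by the other two sides of a lattice triangle. In this way we arrange that the path lengths $n_f\in\{m\ell_f,m\ell_f+1\}$ satisfy

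$$(-1)^{n_f-1}=\operatorname{sign}A_f,\tag{6.3}$$

where $A_f$ is the entry of $A$ on $f$. The resulting subdivision $\Gamma\subset\mathbb T$ of $G$ satisfies the assumptions of Lemma 6.1. Each of its vertices has a lattice neighbour outside $\Gamma$.

Vertices on magnified lattice edges without a common endpoint have $d\ge m-2$. On the same or adjacent magnified edges, their distance in $\Gamma$ is at most $2d+8$. Hence

$$\varrho(i,j)\le10\,d(i,j).\tag{6.4}$$

Assign a parameter $b_v\in[-3,3]$ to each vertex of $G$, and one parameter $b_f\in[3,\bar b]$ to all interior vertices of the path $f$. This is done periodically, so the number of parameters is an absolute constant. Write $b_i$ for the parameter at $i\in\Gamma$.

Take $\kappa=\bar b+4$ and $\bar s=\bar b+7$. Put $s_e=1$ on the sides crossed by edges of $\Gamma$. For each $i\in\Gamma$ choose, periodically, one side towards a cell outside $\Gamma$, and give it the value $\kappa-\deg i-b_i\in[1,\bar s]$. All other $s_e$ are zero. The restriction $W$ of $W(s)$ to $\Gamma$ then has diagonal $(b_i)$ and entries 1 on the edges.

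Apply Lemma 5.2 with $\vartheta=(2R)^{-20}$, and let $E$ be the restriction of $a^{-2}S-W(s)$ to $\Gamma$. By (5.3) and (6.4),

$$|E^{(r)}|\le\eta\,\vartheta^{r/20}\sum_{j\in\mathbb T}\vartheta^{d(0,j)/2}\lesssim\eta(2R)^{-r}.$$

Thus $\|E\|_R\le\eta_0$ for a suitable $\eta$, and Lemma 6.1 applies. The numbers $a$, $\mu$ and $P$ do not depend on $k$. By Remark 5.10, periodicity and (5.3), $E$ depends continuously on the parameters in $\|\cdot\|_R$. So does $W'$.

*2. Choice of the parameters.* Let $J_f$ be the tridiagonal block of $W'$ on the interior of the path $f$. Its diagonal entries are within $0.1$ of $b_f$, and its off-diagonal entries lie in $[0.9,1.1]$. Hence $J_f\ge0.7I$. By induction, its elimination pivots, from either end, lie in $[b_f-1,b_f+0.1]$.

Eliminating all these blocks gives a matrix $A'$ on $G$. Each path lowers the diagonal entry at either end by a number in $(0,0.61)$, and

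$$A'_f=(-1)^{n_f-1}\,\frac{\prod_{ij\in f}W'_{ij}}{\det J_f}.$$

By (6.3), $A'_f$ has the sign of $A_f$. For large $m$, whatever the other parameters are,

$$|A'_f|\ge4^{-\ell m-1}>\tau|A_f|\ \text{ if }b_f=3,\qquad|A'_f|\le6^{-\ell(m-1)}<\tau|A_f|\ \text{ if }b_f=\bar b,$$

$$A'_{vv}>1>\tau A_{vv}\ \text{ if }b_v=3,\qquad A'_{vv}<-1<\tau A_{vv}\ \text{ if }b_v=-3.$$

Miranda's theorem [16] states that a continuous map on a box has a zero if each component has opposite signs on the corresponding pair of faces. We may therefore choose the parameters so that

$$A'=\tau A.\tag{6.5}$$

This choice depends on $k$ but not on the formula.

*3. The supports.* To the pins of section 5 add pins at all $p_i$ with $i\notin\Gamma$, and at $p_v$ for every leaf with the condition $y_v=0$. For every leaf with the condition $y_v\ge0$, put $p_v$ into $C$. Since all hexagon vertices are pins, (2.1) holds.

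For $u\in K_\infty$ let $x=(u(p_i))_{i\in\Gamma}$. Let $u_0\in V_0$ be the difference between $u$ and the minimizer defining $x^TSx$, and write $x=(I-X)y$. The vectors $x$ and $y$ agree at the leaves. So the conditions on $u$ say precisely that the restriction $y_G$ of $y$ to the vertices of $G$ lies in $Y$. We complete the square in the interior variables of the paths and call the new variables $w=(w_f)$. By (6.5),

$$q(u)=a^2\Big(\tau\,y_G^TAy_G+\sum_fw_f^TJ_fw_f+y^TZy\Big)+q(u_0).$$

All changes of variables are bounded and boundedly invertible, uniformly in $k$. Thus

$$|y|\asymp|y_G|+|w|,\qquad\|u\|_2\asymp|y|+\|u_0\|_2,$$

and every triple $(y_G,w,u_0)\in Y\times\ell^2\times V_0$ occurs.

If the formula is unsatisfiable, Lemma 4.2(b) gives

$$q(u)\ge\big(ck^{-2-\delta}/\log k-O(k^{-4})\big)\|u\|_2^2,$$

which proves (b). If it is satisfiable, take $w=0$, $u_0=0$ and $y_G$ from Lemma 4.2(a). Then $q(u)\lesssim k^{-4}\|u\|_2^2\lesssim k^{-4}\|\Delta u\|^2$ by (2.2), which proves (a). ∎

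Proof of Theorem 4.1: Fix an integer $\alpha\ge3$. Move each support of Lemma 6.2 by $O(k^{-8})$ to a node of $k^{-8}\mathbb Z^2$, and keep the nodes lying in $(0,k^\alpha)^2$. Let $\Lambda$ be the critical load of this clamped square. Up to scaling, this is an instance of (1.2) with $n\asymp k^{2\alpha}$ supports on a grid with $n^{O(1)}$ nodes.

Suppose that the formula is satisfiable. Apply Lemma 3.1, with side length $k^2$, to the function of Lemma 6.2(a). Translate the result by a period so that its support lies in $(1,k^\alpha-1)^2$, and adapt it to the moved supports by Remark 5.10. Since $\|u\|_2\lesssim\|\Delta u\|\lesssim\|\nabla u\|$ for this function, we obtain

$$\Lambda\le P+O(k^{-4}).\tag{6.6}$$

Suppose that it is unsatisfiable. An admissible function on the square, extended by zero, satisfies the conditions at all moved supports in the plane. By Remark 5.10 it lies within $O(k^{-4})\|u\|_2$ of $K_\infty$. Lemma 6.2(b) then gives

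$$\Lambda\ge P+k^{-2-2\delta}.\tag{6.7}$$

For large $k$, an $\varepsilon$-approximation with $\varepsilon\le k^{-2-3\delta}$ distinguishes (6.6) from (6.7).

It remains to deal with the real numbers whose existence we have proved but which we have not computed. These are $P$, the positions of $p$ and the $z_e$ within a cell, and the distinct gap lengths. They are bounded, their number is bounded, and for given $k$ they do not depend on the formula. From approximations to them with error $k^{-8}$, the instance and a separating threshold can be computed in polynomial time. There are only $k^{O(1)}$ candidate lists of such approximations, and we try them all, as in the elimination of logarithmic advice by Karp and Lipton [11].

Given a 3-SAT formula, let $k$ exceed its total number of variables and clauses by a sufficiently large constant. For each candidate list, use the resulting test to fix the variables one after another by adding unit clauses. Then check the final assignment directly. An unsatisfiable formula is never accepted. A satisfiable one is accepted when the list is correct.

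Thus 3-SAT is decided in polynomial time with $k^{O(1)}$ requests for $k^{-2-3\delta}$-approximations, each for an instance of length $k^{O(1)}$. For (a), take $\delta=1/4$ and choose $\alpha$ with $2\alpha\gamma>3$. For (b), choose $\delta$ with $\gamma(2+3\delta)<1$. The assumed algorithm would then decide 3-SAT in time $2^{o(k)}$, where $k$ counts variables and clauses. By the sparsification lemma [9], this contradicts ETH. ∎
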